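# The Price of Invertibility in Continuous Piecewise Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An injective piecewise linear (PL) map can be inverted in closed form, so one such map can serve as both the forward and the inverse model of a system. We ask how much accuracy is lost by demanding injectivity when a homeomorphism is approximated in the uniform norm on a freely chosen triangulation with $n$ simplices. For every $d\ge4$ and $\alpha>0$ there is a homeomorphism of the $d$-cube that PL maps approximate with error $O(n^{-\alpha})$, while injective PL maps do no better than order $(\log n)^{-\alpha}$. For $d=3$ the order can fall from $n^{-\alpha}$ to $n^{-2\alpha/3}$ or worse, and matching the unconstrained error within any fixed factor can take exponentially many simplices. In the plane, $O(n\log n)$ triangles always suffice to match it within an absolute factor. Thus invertibility can lower the exponent of convergence exactly when $d\ge3$.

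## 1 Introduction

In this paper, we compare the best PL approximations of a homeomorphism with its best invertible PL approximations. The triangulation is free in both cases, and cost is measured by the number of simplices.

The question comes from the work of Groff, Khargonekar and Koditschek on the `minvar` algorithm [8]. They advocate PL maps for applications that need a function together with its inverse, because a single invertible PL map represents both. Their algorithm moves the vertices of a triangulation, they identify tangled triangulations as a principal difficulty, and they note how little approximation theory says about invertibility as a constraint. This leaves a question that precedes any algorithm. If a tangled fit is accurate, must there be an untangled fit of similar size and accuracy?

For a scalar function the answer is yes, since the interpolant of a strictly monotone function is strictly monotone. Leviatan and Shadrin [12] proved that monotonicity costs only a constant factor for free-knot splines of higher degree as well. In several variables, interpolants of a homeomorphism can fold. Injective PL approximants exist in dimensions two and three [13], and need not exist in dimension four [4]. Planar approximation in stronger norms has been studied extensively, for example in [1, 10]. Bellido and Mora-Corral [1] bound the mesh size in terms of Hölder exponents of the map and its inverse. Okuno and Imaizumi [15] compare invertible and unconstrained minimax rates for planar bi-Lipschitz regression. These results concern existence or a smoothness class. We know of no earlier published comparison of the two best errors of an individual map in dimension greater than one.

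We show that the exponent of convergence can be reduced by a third in dimension three, and lost entirely from dimension four on. The lower bounds apply to all injective PL maps, on all triangulations, so no method of moving vertices or flipping faces can avoid them. We also show that the exponent is always retained in the plane. All results concern the uniform norm.

Several ingredients have precedents in quantitative topology. Hass, Snoeyink and Thurston [9] used a braid followed by its inverse to construct unknots whose embedded spanning disks are exponentially large. We use the same braid, but need a bound for singular disks, which we obtain from perturbed Fox colorings. Freedman and Krushkal [6] used a telescope of degree two maps to force exponential subdivision in embeddings of complexes. Nabutovsky [14] showed that simplifying a hypersphere in high dimension can have noncomputable cost. The planar argument uses the convex drawing theorem of Tutte [18] and Floater [5], and a recursion modeled on binary space partitions [16].

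Section 2 fixes definitions. Section 3 proves the lower bounds, and Section 4 the planar upper bound. Section 5 gives examples. Four geometric facts are collected in Appendix A.

## 2 Triangulations and Approximation Errors

### 2.1 Size

Let $D\subset\mathbb R^d$ be a compact polyhedral $d$-manifold with boundary. A PL map on $D$ has *size* at most $n$ if it is continuous and affine on each simplex of some triangulation of $D$ with at most $n$ $d$-simplices. We write $\|\cdot\|$ for the supremum of the Euclidean norm. For continuous $f:D\to\mathbb R^d$, define
$$\sigma_n(f)=\inf\{\|f-g\| : g \text{ has size at most } n\},$$
$$\sigma_n^*(f)=\inf\{\|f-h\| : h \text{ is injective and has size at most } n\}.$$

We use standard PL topology [17] and two counting rules, with constants depending on $d$.

1. A composition, sum, maximum or minimum of maps of sizes $n$ and $n'$ has size $O(nn')$. Indeed, the overlay is a complex of $O(nn')$ convex cells with boundedly many faces each, which can be subdivided barycentrically.
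2. In a complex with boundedly many convex cells, a triangulation of a subcomplex by $n$ simplices extends by coning to a triangulation of the whole by $O(n)$ simplices.

The letters $c,C$ denote positive constants whose values may change.

### 2.2 Squeezes

Write $\operatorname{med}$ for the median of three numbers. Let $\Omega$ be a cube. Let $w\ge0$ be a PL function on $\Omega$ that vanishes on $\partial\Omega$ and is 1-Lipschitz in the coordinate $x_i$. Let $\psi$ be a nondecreasing PL function of one variable. Consider the map that replaces $x_i$ by
$$x_i+(1-\eta)\operatorname{med}\bigl(-w(x),\ \psi(x_i)-x_i,\ w(x)\bigr). \tag{1}$$
For $0<\eta\le1$, the derivative of (1) in $x_i$ is at least $\eta$. The map is therefore a PL homeomorphism of $\Omega$ fixing $\partial\Omega$, and its size is bounded independently of $\eta$. We call the limit at $\eta=0$ a *squeeze*. It moves $x_i$ toward $\psi(x_i)$, and arrives there when $w(x)$ is large enough.

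A PL map of $\Omega$ is *admissible* if it is a uniform limit of PL homeomorphisms of $\Omega$ that fix $\partial\Omega$ and have bounded size. Squeezes are admissible, and so are compositions of admissible maps.

## 3 Lower Bounds in Dimension Three and Higher

The first two theorems concern the rate of approximation of a single map.

**Theorem 1.** *Let $d\ge4$ and $\alpha>0$. There is a homeomorphism $f$ of $[0,1]^d$, fixing the boundary, such that for all large $n$*
$$\sigma_n(f)\le Cn^{-\alpha},\qquad \sigma_n^*(f)\ge c\,(\log n)^{-\alpha}.$$

**Theorem 2.** *Let $\alpha>0$. There is a homeomorphism $f$ of $[0,1]^3$, fixing the boundary, such that for all large $n$*
$$\sigma_n(f)\le Cn^{-\alpha},\qquad \sigma_n^*(f)\ge c\,n^{-2\alpha/3}.$$

The third shows that in dimension three, accuracy within a fixed factor is far more expensive than Theorem 2 suggests.

**Theorem 3.** *For every $K\ge1$ there is $c>0$ with the following property. For every large $n$ there is an injective PL map $f:[0,1]^3\to\mathbb R^3$ with $\sigma_n(f)\le1$ and $\sigma_N^*(f)\ge K$ for all $N\le e^{cn}$.*

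*Proof of Theorems 1–3.* Apply Lemma 1 to Proposition 1. Given $N$, the least power of two $k$ with $c\Lambda(k)>N$ is $O(\log N)$, which gives Theorem 1. With Proposition 2 it is $O(N^{2/3})$, which gives Theorem 2. For Theorem 3, take $m=\lceil4K\rceil+1$ and $k=\lfloor n/C_0^m\rfloor$ in Proposition 3, and halve $f$. $\square$

The idea in each case is that a tangled map may collapse a complicated set at no cost, while an injective map has to resolve it. In Proposition 1 the collapsed set contains a short loop of exponential area. In Proposition 2 a ribbon with $k$ creases is pinched, and twisted $k$ times at the pinch. The tangled map pays the sum of the two costs, and an injective map pays a product. In dimension three, a loop of exponential area has to be hidden differently. Proposition 3 hides it behind a nested sequence of clasps, each of which can be undone but nearly satisfies the relations of a true clasp.

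### 3.1 Lemmas and Propositions

The first lemma assembles a sequence of hard maps into one homeomorphism.

**Lemma 1.** *Let $\delta>0$. Suppose that for every $k\ge2$ there is an admissible map $g_k$ of a fixed $d$-cube, of size $O(k)$, such that every injective PL map $h$ with $\|h-g_k\|<\delta$ has size at least $\Lambda(k)$. Then for every $\alpha>0$ there is a homeomorphism $f$ of $[0,1]^d$, fixing the boundary, with $\sigma_n(f)=O(n^{-\alpha})$ and*
$$\sigma_N^*(f)\ge ck^{-\alpha}\quad\text{whenever } k=2^j\ge2 \text{ and } N<c\Lambda(k).$$

**Proposition 1.** *For $d\ge4$, the hypothesis of Lemma 1 holds with $\delta=1/12$ and $\Lambda(k)=c\,2^{k/2}/\sqrt k$.*

**Proposition 2.** *For $d=3$, the hypothesis of Lemma 1 holds with $\delta=1/8$ and $\Lambda(k)=k(\sqrt k-1)/8$.*

The next lemma supplies the clasp. A *lollipop* is a polygonal circle, its *eye*, together with an arc attached at one point, its *stem*. Let $\varphi=(1+\sqrt5)/2$.

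**Lemma 2.** *For every $k\ge1$, a box in $\mathbb R^3$ contains a graph $G$ and two segments with endpoints on $G$, called rungs, with the following properties.*

1. *$G$ consists of two disjoint lollipops. They meet the boundary of the box only at the ends of their stems, which are the centers of the bottom and top faces. The eyes bound disjoint PL disks in the interior of the box that otherwise miss $G$.*
2. *$G$ and the rungs are subcomplexes of a triangulation of the box with $O(k)$ simplices.*
3. *For every half-turn $\mu\in SO(3)$ there is a homomorphism to $SO(3)$ from the fundamental group of the complement of $G$ and the rungs. It sends the loop around the side of the box to $\mu$, all meridians of the eyes to half-turns, and the meridians of the rungs to rotations by at most $\pi\varphi^{1-2k}$.*

**Proposition 3.** *There is a constant $C_0$ such that, for all integers $m\ge2$ and $k\ge1$, some injective PL map $f:[0,1]^3\to\mathbb R^3$ satisfies*
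$$\sigma_{C_0^mk}(f)\le2,\qquad \sigma_N^*(f)\ge\frac{m-1}2\quad\text{whenever } N^2<\frac{\varphi^{2k-1}}{6\cdot2^m}.$$

### 3.2 Proofs of Lemmas and Propositions

**Lemma 1.** Let $M_j$ bound the sizes of the homeomorphisms converging to $g_{2^j}$. Choose one of them, $f_j$, with
$$\|f_j-g_{2^j}\|\le\min\{\delta/2,\ (2^jM_j)^{-\alpha}\}.$$
Place disjoint cubes $\Omega_j$ of side $c2^{-j\alpha}$, $j\ge1$, in a row inside $[0,1]^d$. Let $f$ be a scaled copy of $f_j$ on $\Omega_j$ and the identity elsewhere. This is a homeomorphism.

Given $n$, approximate $f$ by the identity outside the cubes with $2^j\le n$. On each of these cubes, use $f_j$ if $2^jM_j\le n$, and $g_{2^j}$ otherwise. The error is $O(n^{-\alpha})$, and the sizes on the cubes sum to $O(n)$. Separate these cubes by parallel hyperplanes and apply rule 2 in each slab. The whole approximant then has size $O(n)$, which proves the upper bound.

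Now let $h$ be injective, of size $N$, and within $c2^{-j\alpha}$ of $f$ for a sufficiently small $c$. Its restriction to $\Omega_j$ has size $O(N)$ and, after rescaling, is within $\delta$ of $g_{2^j}$. Hence $N\ge c\Lambda(2^j)$. $\square$

**Proposition 1.** Write points as $(t,v)\in\mathbb R\times\mathbb R^{d-1}$. Let $V=[-1,1]^{d-1}$, $Q=[-1,1]\times V$ and $\Omega=[-3,3]^d$.

*The telescope.* Work in a three-dimensional coordinate slice of the interior of $V$. Let $a$ be the boundary of a triangle, and let $M$ be a PL Möbius band with core $a$ and one half twist. The curve $\partial M$ is unknotted, so a PL isotopy carries it to $a$. The trace of the isotopy is an annulus in $[0,1]\times V$ joining $\{1\}\times\partial M$ to $\{0\}\times a$. Let $E$ be the union of this annulus with $\{1\}\times M$. Then $E$ collapses to $\{1\}\times a$, and $\{0\}\times a$ is homologous in $E$ to $\pm2(\{1\}\times a)$.

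Triangulate $[0,1]\times V$ with $E$ and both copies of $a$ as subcomplexes, and with the same triangulation on the two end faces. Stack $k+1$ compressed copies of this slab to fill $[-1,0]\times V$, and keep the copies of $E$ in the upper $k$ slabs. Their union runs from $a_0=\{0\}\times a$ down to a copy $a_k$ of $a$.

Triangulate the remaining slab $[0,1]\times V$ as the cone from $o=(1,0)$ over its bottom and sides, using only vertices with $t\in\{0,1\}$. Let $X$ be the union of the $k$ copies of $E$ and the cone from $o$ over $a_0$, which we call the *cap*. Then $X$ collapses to $o$, and $a_k$ bounds a chain in $X$ that covers the cap $\pm2^k$ times.

The set $L=X\cup(\{1\}\times V)$ is collapsible. Star all simplices that are not in $L\cup\partial Q$, in order of decreasing dimension. Now $L$ is a full subcomplex, meaning that it contains every simplex whose vertices it contains, and $Q$ still has $O(k)$ simplices. Let $\chi$ be affine on simplices, equal to $1$ at the vertices of $L$ and $0$ at all other vertices. On $\partial Q$ we have $\chi=\max(t,0)$.

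*The map.* Let $\psi(t)=\operatorname{med}(\frac13,t,\frac23)$. Claim 1 gives a PL homeomorphism $H$ of $Q$, fixing $\partial Q$, whose first coordinate satisfies $\psi\circ H_1=\psi\circ\chi$. Extend $H$ to $\Omega$ by the identity.

Let $P$ be the composition of $d$ squeezes with $w(x)=3-\max_i|x_i|$, one moving $t$ toward $\psi(t)$ and the others moving the coordinates of $v$ toward $0$. Then $P(t,v)=(\psi(t),0)$ on $Q$, and $P_1>\frac12$ only where $t>\frac12$.

The map $g_k=P\circ H$ is admissible. It equals $(\psi\circ\chi,0)$ on $Q$ and $P$ outside $Q$. Its size is therefore $O(k)$, whatever the size of $H$.

*The lower bound.* Let $h$ be injective, of size $N$, with $\|h-g_k\|<1/12$. Let $U$ be the open ball of radius $1/12$ about $(\frac23,0)$. Since $\chi=1$ on $a_k$, the polygon $h(a_k)$ lies in $U$. It has at most $3N$ edges. Since $h$ is within $1/12$ of the identity on $\partial\Omega$, a degree argument gives $U\subset h(\Omega)$. The first coordinate of $g_k$ exceeds $\frac12$ on $h^{-1}(U)$, so
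$$h^{-1}(U)\subset W:=H^{-1}\{t>\tfrac12\}.$$
The set $W$ is contractible and contains $X$.

Choose a triangle of the cap, and let $Y$ be the cone from its barycenter over its link. This is a $(d-2)$-ball with $O(k)$ simplices. By fullness, $\chi=0$ on $\partial Y$. So $\partial Y$ misses $W$, and $Y$ meets $X$ only at the barycenter, transversally. One chain in $W$ bounded by $a_k$ thus has intersection number $\pm2^k$ with $Y$. Every cycle in $W$ bounds in $W$, away from $\partial Y$, so all such chains have this intersection number.

The set $h(Y)$ is a union of $O(kN)$ convex polytopes. By Claim 2, some cone over $h(a_k)$ with apex in $U$ meets it transversally in $O(kN^2)$ points. The preimage of this cone is a chain in $W$ bounded by $a_k$. Hence $2^k\le CkN^2$. $\square$

**Proposition 2.** Let $\Omega=[-6,6]^3$, with coordinates $(x,y,z)$. We compose three maps.

*Creases.* Let $q(y)=\frac k2\operatorname{dist}(y,\frac1k\mathbb Z)$, a zigzag of period $1/k$ and height $1/4$. Let $S$ add to $x$ the quantity
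$$\max\{0,\ \min(q(y),\ 1-|y|,\ 1-|z|,\ 2-|x|/2)\}.$$
This is a homeomorphism of size $O(k)$, supported in the box $B_1=[-4,4]\times[-1,1]^2$. It adds exactly $q(y)$ on the ribbon $R=[-3,3]\times[-\frac12,\frac12]\times\{0\}$.

*Twist.* Let $\tau$ be a $k$-fold PL Dehn twist of the $(y,z)$-plane, supported in the annulus $\frac32\le\max(|y|,|z|)\le2$. One twist in each of $k$ concentric annuli gives such a map of size $O(k)$. Put $F(x,y,z)=(x,\tau(y,z))$ for $|x|\le1$, and let $F$ be the identity elsewhere. The map $F$ is discontinuous, but only on the two squares $\{\pm1\}\times[-2,2]^2$.

*Pinch.* Let $P$ squeeze $y$ and then $z$ toward $0$, with
$$w=\max\{0,\ \min(4-|y|,\ 4-|z|,\ 2-4\,\bigl||x|-1\bigr|)\}.$$
Then $P$ preserves $x$, preserves the half-spaces $y\ge0$ and $y\le0$, and collapses each of the two squares to a point.

The map $g_k=P\circ F\circ S$ is therefore continuous. It equals $P\circ S$ on $B_1$, $P\circ F$ on the product of $[-1,1]$ with the annulus, and $P$ elsewhere. The first two sets are disjoint and independent of $k$, so $g_k$ has size $O(k)$.

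To see that $g_k$ is admissible, define $F_\eta$ as follows. It agrees with $F$ for $|x|\le1-\eta$. It is the cone extension on the two pyramids with bases $\{\pm(1-\eta)\}\times[-2,2]^2$ and apexes $(\pm1,0,0)$. It is the identity elsewhere. These are homeomorphisms of size $O(k)$. They differ from $F$ only within two boxes, which both maps preserve and whose images under $P$ have diameter $O(\eta)$. Hence $P\circ F_\eta\circ S\to g_k$ uniformly, and replacing the squeezes by the homeomorphisms (1) proves admissibility.

*Two segments with simple images.* Let $h$ be injective, of size $N$, with $\|h-g_k\|<1/8$. On $R$ the first coordinate of $g_k$ is $x+q(y)$. No affine function stays strictly within $1/8$ of a full tooth of $q$. So the intersection of $R$ with any simplex of $h$ has $y$-extent less than $2/k$.

Let $\ell_a=[-3,3]\times\{a\}\times\{0\}$. By averaging, there are $a\in[\frac14,\frac12]$ and $b\in[-\frac12,-\frac14]$ such that each of $\ell_a,\ell_b$ meets at most $p=8N/k$ simplices. Their images under $h$ have at most $p$ edges each.

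*Linking.* Let $B$ be the boundary of the rectangle with corners $(\pm3,b,0)$ and $(\pm3,-5,0)$. Let $A$ be the loop that runs straight through
$$(0,a,0),\quad(3,a,0),\quad(3,5,0),\quad(0,5,0)$$
and returns in the plane $x=0$ along the image under $\tau^{-1}$ of the segment from $(5,0)$ to $(a,0)$. The last arc crosses the rectangle $\pm k$ times algebraically. So $A$ and $B$ have linking number $\pm k$, and so do $h(A)$ and $h(B)$.

Let $A'$ and $B'$ be the parts of the loops outside $\ell_a$ and $\ell_b$. From the definitions, the second coordinate of $g_k$ is
$$\ge0\text{ on }A,\qquad\ge\tfrac14\text{ on }A',\qquad\le0\text{ on }B,\qquad\le-\tfrac14\text{ on }B'.$$
Thus $h(A')$ can be deformed to its chord inside $y>\frac18$, away from $h(B)$. Then $h(B')$ can be deformed to its chord inside $y<-\frac18$, away from the other loop. We obtain two polygons with at most $p+1$ edges each and linking number $\pm k$. A generic projection shows at most $(p+1)^2$ crossings between them. Hence $(8N/k+1)^2\ge k$. $\square$

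**Lemma 2.** Let $\beta=s_1s_2^{-1}$, where $s_1,s_2$ are the standard generators of the three-strand braid group. We describe the diagram from bottom to top.

- The lower stem forks into strands 1 and 2.
- A local minimum creates strands 3 and 4 to their right.
- Strands 1, 2, 3 undergo the braid $\beta^k$.
- One rung joins strands 1 and 2. Above it, another joins strands 2 and 3.
- Strands 1, 2, 3 undergo the inverse braid $\beta^{-k}$.
- A local maximum joins strands 1 and 2. Strands 3 and 4 merge into the upper stem.

Without the rungs the two braids cancel, leaving a planar diagram of two disjoint lollipops. This proves property 1. The diagram is a stack of $O(k)$ slabs, each an affine copy of one of finitely many triangulated models with matching faces. This proves property 2.

For property 3, take the axis of $\mu$ as the third axis. Let $r_x$ be the half-turn about the axis at angle $\pi x/2$ in the perpendicular plane. Then
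$$r_yr_xr_y=r_{2y-x},\qquad r_xr_{x+1}=\mu,$$
and $r_xr_y$ is a rotation by $\pi(x-y)$. We label arcs by numbers $x$, standing for the meridian $r_x$, and check the Wirtinger relations.

At a crossing, $s_i$ changes adjacent labels $(x,y)$ to $(y,2y-x)$, and $s_i^{-1}$ changes them to $(2x-y,x)$. The two strands at a local extremum must have equal labels. A rung may add the same number $e$ to two adjacent labels, since this preserves the product of their meridians. The meridian of the rung is then a rotation by $\pm\pi e$.

Start with $(x_1,x_2,x_3,x_4)=(0,1,1+\varphi,1+\varphi)$, so that the lower stem has meridian $r_0r_1=\mu$. The braid $\beta$ preserves $x_1-x_2+x_3=\varphi$. It acts on the differences $(p,q)=(x_2-x_1,\ x_3-x_2)$ by
$$(p,q)\mapsto(2p-q,\ q-p).$$
The initial vector $(1,\varphi)$ is an eigenvector with eigenvalue $\varphi^{-2}$. After $\beta^k$ we therefore have $p=\varphi^{-2k}$, $q=\varphi^{1-2k}$, $x_1=\varphi-q$ and $x_3=\varphi+p$.

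Let the first rung add $q$ and the second add $-p$. The labels become $(\varphi,\varphi,\varphi,1+\varphi)$, and $\beta^{-k}$ leaves them unchanged. The relation at the local maximum holds, and the upper stem has meridian $r_\varphi r_{1+\varphi}=\mu$. $\square$

**Proposition 3.** Let $Q=[0,1]^3$. Let $L_0$ be a lollipop in $Q$ that meets $\partial Q$ only at the end $o$ of its stem. Let $\lambda$ be the boundary of a small triangle linking the eye once. Let $\rho_0:\pi_1(Q\setminus L_0)\to SO(3)$ send $\lambda$ to a half-turn. Put $B_0=Q$ and $Y_0=\emptyset$.

*The nested construction.* At stage $j$ we have the following objects:

- a graph $L_j$, consisting of a tree rooted at $o$ with $2^j$ eyes attached;
- a union $Y_j$ of $2(2^j-1)$ rungs;
- a triangulation of $Q$ with $n_j$ simplices, containing $L_j$ and $Y_j$;
- a ball $B_j$ that is a neighborhood of $L_j$ in $Q$;
- a homomorphism $\rho_j:\pi_1(Q\setminus(L_j\cup Y_j))\to SO(3)$, which sends $\lambda$ and all meridians of eyes to half-turns, and all meridians of rungs to rotations by at most $\pi\varphi^{1-2k}$.

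Subdivide barycentrically. Let $\chi$ be affine on simplices, equal to $1$ at the vertices of $L_j$ and $0$ at the others. For small $\eta$, the function
$$v_j=\operatorname{med}\bigl(0,\ (\chi-1+2\eta)/\eta,\ 1\bigr)$$
equals $1$ near $L_j$. Its support misses $\lambda$ and lies in the interior of $B_j$ relative to $Q$. Cut along the levels $\chi=1-\eta$ and $\chi=1-2\eta$, and subdivide barycentrically again. Now $v_j$ is affine on simplices and equals $1$ on every tetrahedron meeting $L_j$. The number of simplices has grown by a bounded factor, independent of $\eta$.

For each eye, choose a tetrahedron with an edge on that eye. Reroute the edge through the interior of the tetrahedron, along the axis of a small box. Replace that axis by the graph and rungs of Lemma 2. This defines $L_{j+1}$ and $Y_{j+1}$, with $n_{j+1}\le C(n_j+2^jk)$. The fundamental group of a box minus its axis is generated by the loop around its side. By van Kampen's theorem and property 3, we obtain $\rho_{j+1}$ agreeing with $\rho_j$ on loops outside the boxes.

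Every old eye has been cut open. So $L_{j+1}$, together with the disks spanning its new eyes, collapses to $o$. Let $B_{j+1}$ be a regular neighborhood of this set, small enough to lie in the relative interior of $\{v_j=1\}$. It is a ball meeting $\partial Q$ in a disk. This completes the induction, and $n_m\le C_0^mk$ for a suitable integer $C_0$.

*The map.* The frontiers of $B_1\supset\dots\supset B_m$ are disjoint properly embedded disks. By Alexander's theorem they cut $Q$ into balls. Hence there is a PL homeomorphism
$$f:Q\to[0,m+1]\times[0,1]^2\quad\text{with}\quad B_j=\{f_1\ge j\}.$$
Let $u=v_0+\dots+v_{m-1}$. Both $u$ and $f_1$ lie in $[j,j+1]$ on $B_j\setminus B_{j+1}$, where $B_{m+1}=\emptyset$. So $(u,\frac12,\frac12)$ is within $2$ of $f$, and it has size at most $n_m$.

*The lower bound.* Let $h$ be injective, of size $N$, with $\|h-f\|<(m-1)/2$. We have $f_1<1$ on $\lambda$ and $f_1\ge m$ on $L_m$. So the plane $x_1=(m+1)/2$ separates $h(\lambda)$ from $h(L_m)$.

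The polygon $h(\lambda)$ has at most $3N$ edges, and $h(Y_m)$ consists of at most $2^{m+1}N$ segments. By Claim 2, there is a cone over $h(\lambda)$ that misses $h(L_m)$ and meets $h(Y_m)$ transversally in at most $6\cdot2^mN^2$ points. Parameterize it by a map $\kappa$ from a disk $\Delta$.

The map $h^{-1}\circ\kappa$ is defined on $\Delta_0=\kappa^{-1}(h(Q))$, which contains $\partial\Delta$. By invariance of domain, it takes the frontier of $\Delta_0$ in $\Delta$ into $\partial Q\setminus\{o\}\cong\mathbb R^2$. By Tietze's theorem it extends over the rest of $\Delta$ with values in $\partial Q\setminus\{o\}$.

We obtain a singular disk in $Q\setminus L_m$, bounded by $\lambda$, that crosses the rungs at most $6\cdot2^mN^2$ times. Thus $\rho_m(\lambda)$ is a product of at most that many conjugates of images of rung meridians and their inverses. The rotation angle is subadditive and invariant under conjugation, so
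$$\pi\le6\cdot2^mN^2\cdot\pi\varphi^{1-2k}.\qquad\square$$

## 4 An Upper Bound in the Plane

Nothing comparable happens in dimension two.

**Theorem 4.** *There is an absolute constant $C$ such that, for every closed polygon $D\subset\mathbb R^2$, every continuous injective $f:D\to\mathbb R^2$ and every $n\ge2$,*
$$\sigma^*_{\lceil Cn\log n\rceil}(f)\le C\sigma_n(f).$$

*Proof.* Let $g$ be affine on a triangulation $\mathcal T$ with at most $n$ triangles, and let $\|f-g\|<\epsilon$. By [13, §6, Theorem 3], $f$ is a uniform limit of injective PL maps. We may therefore assume that $f$ is PL, of arbitrary size. Rescale the range so that $\epsilon=10^{-3}$.

Let $\Psi$ be given by Proposition 4. Define $h$ on the edges of $\mathcal T$ by interpolating $\Psi\circ f$ linearly between the vertices and the preimages of the bends. Then $h$ traces the same arcs as $\Psi\circ f$, and $|h-g|\le23$ on the edges. Claim 4 extends $h$ over each triangle $\Delta$ as a homeomorphism onto $\Psi(f(\Delta))$. The result is injective, has size $O(n\log n)$, and satisfies $\|h-g\|\le24=24000\,\epsilon$. $\square$

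The work lies in redrawing the edges. We first make them cross a unit grid without backtracking. Straightening them in each grid cell would still leave a bend at every crossing, so we align the crossing points along the long parts of the edges. Flat edges are moved vertically and steep edges horizontally. A good choice of axes keeps the two motions apart.

### 4.1 Lemmas and Propositions

Throughout, $f$, $g$, $\mathcal T$ and $\epsilon=10^{-3}$ are as in the proof above, and $m\le3n$ is the number of edges of $\mathcal T$.

Given axes in the range, an edge $e$ is *flat* if $g(e)$ has slope of absolute value less than $1$, and *steep* if it has greater slope or is vertical. Let $\theta_e$ be the angle between $g(e)$ and the nearest diagonal direction. The *core* of $e$ consists of the points whose images under $g$ are at least $500/\theta_e$ from both ends of $g(e)$. It may be empty. An edge that $g$ maps to a point has no core and is omitted from sums over $\theta_e$.

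**Lemma 3.** *The axes can be chosen so that $\sum_e1/\theta_e=O(m\log m)$. The images under $g$ of a flat core and a steep core are more than $200$ apart.*

The *grid* consists of the lines $x=k$ and $y=j$ with $k,j\in\mathbb Z$, translated into general position. Its unit segments are called *sides*, and their endpoints *nodes*.

**Lemma 4.** *There is a PL homeomorphism $\Phi$ of the plane, moving points by at most $2$, such that $\gamma=\Phi\circ f$ puts the edges of $\mathcal T$ in general position with respect to the grid. Each edge crosses each vertical line at most once and each side at most once. Each steep edge crosses each horizontal line at most twice.*

The next lemma aligns the crossing points. Its error does not grow with the depth of the recursion.

**Lemma 5.** *Let $y_1,\dots,y_m$ be real functions on finite intervals of integers $I_1,\dots,I_m$, each within $r>0$ of an affine function. Suppose each difference $y_i-y_j$, $i\ne j$, has constant strict sign on $I_i\cap I_j$. Then there are functions $z_i$ on $I_i$, whose differences have the same signs, such that $|z_i-y_i|\le3r$ and each $I_i$ splits into $O(\log2m)$ intervals on which $z_i$ is affine.*

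**Proposition 4.** *There is a homeomorphism $\Psi$ of the plane with $\|\Psi\circ f-g\|\le23$ such that $\Psi\circ f$ maps the edges of $\mathcal T$ to polygonal arcs with $O(m\log m)$ bends in total.*

### 4.2 Proofs of Lemmas and Propositions

**Lemma 3.** Rotate the axes uniformly at random, so that each $\theta_e$ is uniform on $[0,\pi/4]$. With probability at least $1-1/\pi$, all $\theta_e$ are at least $1/(4m)$. The sum of $1/\theta_e$ over the edges with $\theta_e\ge1/(4m)$ has expectation at most $(4m/\pi)\log(\pi m)$. Markov's inequality gives the first assertion.

Suppose points in the images of the cores of a flat edge $e$ and a steep edge $e'$ are within $200$. The lines containing $g(e)$ and $g(e')$ meet at an angle $\alpha\in[\theta_e+\theta_{e'},\pi/2]$. Their intersection $z$ is within $200/\sin\alpha$ of both points. Since
$$500/\alpha\ge1000/(\pi\sin\alpha)>201/\sin\alpha,$$
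each of $g(e),g(e')$ contains in its interior a segment of half-length $1/\sin\alpha$ centered at $z$.

On the corresponding rectangle in $e\times e'$, the affine map $g(s)-g(s')$ vanishes at the center and has norm at least $1$ on the boundary. The map $f(s)-f(s')$ differs from it by less than $2\epsilon$, so it too has a zero. This contradicts the injectivity of $f$. $\square$

**Lemma 4.** We use the familiar operation of *shortcutting* a simple polygonal curve along a family of disjoint polygonal arcs. Walk along the curve. On meeting an arc, run closely beside it to the last point where the curve meets that arc, crossing it at most once, and resume from there. The new curve is simple and crosses each arc at most once.

Every subarc of an edge image $f(e)$ is within $2\epsilon$ of its chord, suitably parameterized. Shortcut each line $x=k$ along the edge images. The resulting curve $V_k$ has a parameterization within $3\epsilon$ of $t\mapsto(k,t)$, and it crosses each edge at most once.

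Next shortcut each line $y=j$ along the curves $V_k$. This changes the line only within $7\epsilon$ of the nodes, and the result crosses each $V_k$ exactly once.

Finally, shortcut its part between $V_k$ and $V_{k+1}$ along the edge images. An edge image meets this strip in a connected set, so the new part stays in the strip. It lies within $10\epsilon$ of the corresponding unit side.

We now have a curved grid whose sides are within $20\epsilon$ of the standard ones, and which is standard outside a bounded set. Let $\Phi$ map it to the standard grid, and extend $\Phi$ over the cells by the PL Schoenflies theorem. The displacement is at most $\sqrt2+20\epsilon$.

The part of a steep edge image within $20\epsilon$ of the line $y=j$ has diameter less than $100\epsilon$. It therefore meets at most two of the curved sides along that line. $\square$

**Lemma 5.** A *task* consists of an integer interval $J$, a set of indices $i$ for which $I_i$ meets $J$, and affine functions $b\le t$ on $J$ such that
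$$b-2r\le y_i\le t+2r\quad\text{on }I_i\cap J. \tag{2}$$
To solve it is to find weakly ordered $z_i$ on $I_i\cap J$ with $b\le z_i\le t$ and $|z_i-y_i|\le2r$. The first task contains all indices and all intervals, with $b$ and $t$ distant constants.

The *ends* of $I_i$ are $\min I_i-\frac12$ and $\max I_i+\frac12$. An index is *short* if one of its ends lies between $\min J$ and $\max J$, and *long* otherwise. The *weight* of the task is the number of such ends.

Number the long indices so that $y_1<\dots<y_p$ on $J$. Let $c_q$ be the affine function agreeing with $y_q$ at $\min J$ and $\max J$. The $c_q$ are ordered, and $|c_q-y_q|\le2r$. Put
$$z_q=\operatorname{med}(b,c_q,t),\qquad z_0=b,\qquad z_{p+1}=t.$$
These functions are weakly ordered and have at most three affine pieces each. By (2), $|z_q-y_q|\le2r$ for $1\le q\le p$.

Each short index lies in one of the $p+1$ gaps determined by the long ones. For the gap between $z_q$ and $z_{q+1}$, cut $J$ at the breaks of these two functions and at a median of the ends. This gives at most six intervals. On each, form a new task from the short indices of the gap that meet it, with bounds $z_q$ and $z_{q+1}$. Condition (2) holds again, and the weight is at most half the old weight. Solutions of the new tasks combine into a solution of the old one.

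The recursion has depth $O(\log2m)$. At each depth an index is short in at most two tasks, so it belongs to at most twelve tasks at the next depth. It receives at most three pieces in each task where it is long. This gives the bound on the number of pieces.

It remains to make the order strict. The relation "$y_i<y_j$ on a nonempty $I_i\cap I_j$" has no cycles. Indeed, in a shortest cycle take the interval with the leftmost right endpoint. Both of its neighbors contain that endpoint, so the cycle could be shortened. Extend the relation to a linear order, and add to each $z_i$ a sufficiently small fixed multiple of its rank. $\square$

**Proposition 4.** Take the axes of Lemma 3 and the map $\gamma$ of Lemma 4, so that $\|\gamma-g\|\le3$. We construct a homeomorphism $\Theta$, first on the grid and then on its cells, and put $\Psi=\Theta\circ\Phi$.

*Vertical sides.* For a flat edge $e$, let $I_e$ be the interval of integers $k$ such that the image of its core under $\gamma$ meets $x=k$. Let $y_e(k)$ be the height of the crossing. These functions satisfy the hypothesis of Lemma 5 with $r=5$, because disjoint arcs crossing a strip keep their order. Let $z_e$ be the resulting functions.

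On each line $x=k$, choose an increasing PL bijection $F_k$ that takes each $y_e(k)$ to $z_e(k)$, moves points by at most $15$, and fixes all points at distance at least $16$ from every $y_e(k)$. Let $\Theta$ act on this line by $F_k$, and take each horizontal side onto the segment between the images of its endpoints. The cells then correspond to trapezoids that tile the plane.

*Horizontal sides.* Suppose $k,k+1\in I_e$. The arc of $\gamma(e)$ between these two lines stays in the strip and crosses each horizontal side at most once. So it crosses exactly the sides that separate its endpoints. Since $F_k$ and $F_{k+1}$ are increasing, the chord from $(k,z_e(k))$ to $(k+1,z_e(k+1))$ crosses exactly the images of those sides.

If two such arcs cross the same side, they do so in the same direction, because they are disjoint. Their order along the side is determined by this direction and by which arc is higher. The same holds for their chords. We can therefore choose $\Theta$ on each horizontal side so that it takes the crossing points of these arcs to the crossing points of their chords. On sides that are not crossed by such an arc, take $\Theta$ affine.

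*Steep edges.* A horizontal line that meets the image of a steep core separates the endpoints of that edge. The edge crosses it an odd number of times, hence exactly once. So the same construction applies to steep cores with the axes exchanged.

The first construction changes only cells within $21$ of the images under $g$ of flat cores, and the second only cells within $21$ of those of steep cores. By Lemma 3 they do not interact. Together they define $\Theta$ on the grid, and the cells correspond to convex quadrilaterals tiling the plane.

*Cells.* Cut the edge images at their crossings with the grid. In each cell, the resulting arcs and the boundary form a simple plane graph. No arc has both ends on one side. By Claim 3, $\Theta$ extends over the cell so that every arc becomes a segment. The displacement of $\Theta$ is less than $20$, so $\|\Psi\circ f-g\|\le23$.

*Counting bends.* Between its first and last crossings indexed by $I_e$, a flat edge has become the polygonal line through the points $(k,z_e(k))$. This has $O(\log m)$ bends. The same holds for steep edges.

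The rest of an edge consists of at most two arcs, whose images under $g$ have length $O(1/\theta_e)$. Their images under $\gamma$ cross $O(1/\theta_e)$ sides, once each, and bends occur only at those crossings. An edge that $g$ maps to a point has $O(1)$ bends. By Lemma 3, the total is $O(m\log m)$. $\square$

## 5 Examples

Theorem 4 transfers planar approximation estimates to invertible approximants, with no hypothesis on the inverse or the Jacobian. If $f$ is injective and $\sigma_n(f)=O(n^{-\alpha})$, then
$$\sigma_n^*(f)=O\bigl((\log n/n)^\alpha\bigr).$$

Discontinuous fits can also be used. Suppose $D$ is partitioned into $n$ triangles or rectangles, not necessarily meeting edge to edge, and $f$ is within $\epsilon$ of an affine map on each. Triangulate using all corners as vertices. There are $O(n)$ triangles, and the interpolant of $f$ has error at most $2\epsilon$. This covers the discontinuous fits formed in the first stage of `minvar`, whenever their uniform error is small.

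For instance, Birman and Solomyak [2] showed that a function in $W^{2,p}((0,1)^2)$, $p>1$, can be approximated uniformly to order $1/n$ by affine functions on a partition into $n$ squares. Hence every $W^{2,p}$ map that is injective on the closed square has injective PL approximants of size $n$ and error $O(\log n/n)$.

Any injective approximant $h$ also models the inverse. If $\omega$ is a modulus of continuity of $f^{-1}$, then $|h^{-1}-f^{-1}|\le\omega(\|h-f\|)$ on $h(D)\cap f(D)$.

## 6 Conclusion

In the uniform norm, requiring a PL model of a homeomorphism to be invertible leaves the exponent of convergence unchanged in dimensions one and two. It can reduce the exponent in dimension three, and it can turn any algebraic rate into a logarithmic one in every higher dimension. In dimension three and above, an accurate tangled fit may therefore have no accurate untangled counterpart of comparable size.

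Several questions remain. We have not shown that the logarithm in Theorem 4 is necessary, or that the exponent $2\alpha/3$ in Theorem 2 is the worst possible. Theorem 3 concerns a fixed error ratio, and does not decide whether an algebraic rate can be lost entirely in dimension three. Our examples are very close to noninjective maps, and the lower bounds make no assertion about maps with a fixed bi-Lipschitz constant.

## A Geometric Properties of PL Maps

### A.1 Levels and Cones

**Claim 1.** *Let $Q=[-1,1]\times V$ be triangulated, where $V$ is a $(d-1)$-cube, and let $L$ be a collapsible full subcomplex. Let $\chi$ be affine on simplices, equal to $1$ at the vertices of $L$ and $0$ at the others. Suppose $\chi=\max(t,0)$ on $\partial Q$, where $t$ is the first coordinate. Then there is a PL homeomorphism $H$ of $Q$, fixing $\partial Q$, with $\operatorname{med}(\frac13,H_1,\frac23)=\operatorname{med}(\frac13,\chi,\frac23)$.*

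*Proof.* For $0<s<1$, the set $\{\chi\ge s\}$ is a regular neighborhood of $L$, hence a ball. It meets $\partial Q$ in a $(d-1)$-ball. By Newman's theorem that the closed complement of a PL ball in a PL sphere of the same dimension is a ball, $\{\chi=s\}$ is a $(d-1)$-ball and $\{\chi\le s\}$ is a $d$-ball [17, Chapter 3].

The part of a simplex in $Z=\{\frac13\le\chi\le\frac23\}$ is a polytope with the face structure of a prism over its slice $\chi=\frac23$. Triangulate these polytopes and the corresponding prisms without new vertices, by pulling the vertices in the same order. All vertices lie on the two extreme levels, so the resulting simplicial isomorphism preserves levels. We obtain a PL homeomorphism $Z\to[\frac13,\frac23]\times V$ with first coordinate $\chi$.

Its restriction to $[\frac13,\frac23]\times\partial V$ is a level-preserving homeomorphism of that set. Extend the inverse of this restriction by coning, first over the two end faces and then over the box. The extension preserves levels. Composing with it makes the map on $Z$ the identity on $Z\cap\partial Q$.

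Define $H$ to be this map on $Z$ and the identity on $\partial Q$. It is now defined on the boundaries of the two remaining balls, and it extends over them by coning. $\square$

**Claim 2.** *Let a closed polygon in $\mathbb R^d$ with $p$ edges be disjoint from a union $Y$ of $q$ convex polytopes of dimension at most $d-2$. For almost every apex, the cone over the polygon meets $Y$ in at most $pq$ points. Each is a transversal intersection, interior to a triangle of the cone and to a $(d-2)$-polytope.*

*Proof.* Consider a vertex or edge of the polygon and a face of a polytope. If their affine hull is a proper subspace, choose the apex outside it. The cone over that vertex or edge then misses the face. The only other case is an edge and a $(d-2)$-polytope that together span $\mathbb R^d$. The corresponding triangle meets that polytope at most once, and transversally. $\square$

### A.2 Convex Drawings

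We use the following theorem of Floater [5], which extends that of Tutte [18]. Map the boundary of a triangulated disk homeomorphically, and affinely on edges, onto the boundary of a convex polygon. Place each interior vertex at a convex combination of its neighbors, with prescribed positive weights. The resulting PL map is a homeomorphism onto the polygon, provided no interior edge with both endpoints on the boundary is mapped into the boundary.

**Claim 3.** *Let a simple polygonal plane graph lie in a square and contain its boundary and corners. Suppose no interior edge has both ends on one side. Then every homeomorphism from the boundary of the square to the boundary of a convex quadrilateral, taking sides to sides, extends to a homeomorphism that takes every edge to a segment.*

*Proof.* Connect the components of the graph by paths through new vertices. Line the boundary walk of each face with a ring of new vertices, and fill the ring by a cone. This triangulates the square without subdividing an old edge or adding an edge between old vertices. Floater's theorem gives a straight triangulation of the quadrilateral with the same combinatorics and the prescribed boundary vertices. Extend the boundary map over its edges and then over its faces. $\square$

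The last claim uses the standard device of triangulating the image polygon and pulling the triangulation back, as in [1].

**Claim 4.** *Let $g$ be affine on a triangle $\Delta$. Let $h:\partial\Delta\to\mathbb R^2$ be injective and affine between $b$ marked points, which include the corners, and suppose $|h-g|\le E$. Then $h$ extends to an injective PL map on $\Delta$ with $O(b)$ triangles and $|h-g|\le E+1$. Its boundary vertices are the marked points and the midpoints between consecutive ones.*

*Proof.* Triangulate the polygon bounded by $h(\partial\Delta)$ using its $b$ vertices, and subdivide barycentrically. Every interior edge now has an interior endpoint.

Apply Floater's theorem with boundary map $h^{-1}$. Give each triangle center equal weights on its six neighbors. Give the midpoint of each diagonal weight $(1-\eta)/2$ on the two ends of the diagonal, and $\eta/2$ on the two adjacent centers. Let $h$ be the inverse of the resulting homeomorphism.

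As $\eta\to0$, the preimage of each midpoint or center tends to the corresponding average of marked points. So the value of $h-g$ at every vertex tends to a convex combination of its boundary values. Since $h-g$ is affine on each triangle, the bound holds for small $\eta$. $\square$
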